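\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Entanglement production in two-channel chaotic cavities:\\
arbitrary contacts and sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A chaotic quantum dot with two channels in each lead emits entangled
electrons. The distribution of their concurrence is known when one lead is
ideal and the other has the same opacity in both channels. We allow arbitrary
phase-coherent contacts on both sides, fixed or fluctuating independently of
the dot, with ($\beta=1$) or without ($\beta=2$) time-reversal invariance. We
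find the distribution for one contact with unequal opacities, and write the
general case as an average of it. We prove that the concurrence is always
stochastically dominated by that of a single uniform barrier of explicit
opacity. Its mean is therefore below $4\ln2-7/3$ for $\beta=1$ and below
$7875\pi^2/1024-24\pi$ for $\beta=2$, and both constants are sharp. For
$\beta=2$ the same barrier has at least as large a mean squared norm, so
uniform barriers give the exact trade-off between the two averages. A minimal
detectable squared norm $\cN_0$ changes the answer. For $\beta=2$, ideal
contacts are not optimal when $4/5\le\cN_0<1$, and as $\cN_0\to1$ the optimum
is reached, to leading order, by lowering the tunnel probability of just one
channel to $(1+\sqrt{21})(1-\cN_0)/8$.
\end{abstract}

\maketitle

Entangled particles are the raw material of quantum communication, and a
source of them is judged by how strongly its pairs are entangled and by how
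often it delivers one. In a conductor, elastic scattering is enough to
entangle electrons. Beenakker, Kindermann, Marcus and Yacoby \cite{BKMY}
proposed to use a chaotic quantum dot for this purpose. Scattering inside such
a dot is random, but the contacts to the reservoirs can be designed. One would
like to know how much can be gained by designing them well.

The strength of the entanglement is measured by the concurrence $\cC$
\cite{Wootters}, and the probability of obtaining a pair by the squared norm
$\cN$ of the entangled state. For ideal leads, the mean of $\cC$ is $0.3863$
with time-reversal invariance ($\beta=1$) and $0.3875$ without it ($\beta=2$)
\cite{BKMY}. Gopar and Frustaglia \cite{GF} found the distribution of $\cC$,
and Rodr\'iguez-P\'erez and Novaes \cite{RN} its joint distribution with $\cN$.

Non-ideal contacts were simulated by Almeida and Souza \cite{AS}, who argued
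that an asymmetry between the two sides favors entanglement. Villamaina and
Vivo \cite{VV}, building on the eigenvalue density of Vidal and Kanzieper
\cite{VK}, solved the case $\beta=2$ with one ideal lead and one barrier of
opacity $\gamma$ in both channels. They found that the density of $\cC$ is a
polynomial in $\gamma$, and that $\overline{\cC}$ grows with $\gamma$ while
$\overline{\cN}$ falls. Counting only states with $\cN\ge\cN_0$, they obtained
an optimal opacity, which vanishes for $\cN_0$ above $0.3693\ldots$. Jarosz,
Vidal and Kanzieper \cite{JVK} extended the eigenvalue density to all three
Dyson classes and computed the distribution of $\cC$ for the same device at
$\beta=1$. Weak barriers are treated in \cite{RMNV}, and \cite{FS} is a recent
review.

These exact results on the concurrence cover a one-parameter family of
devices. They leave open whether a second barrier, unequal opacities, or a
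more elaborate contact could do better. In this Letter we compare all contacts
at once. Our main tool is a representation of $1/\cC$ as the hyperbolic cosine
of the distance between two independent random points in hyperbolic space.
Unequal opacities displace one of the points, and we show that this can only
reduce the concurrence.

The setting is as follows. The dot has two channels on each side, and its
$4\times4$ scattering matrix is drawn from the circular ensemble with
$\beta=1$ or $2$. On each side it is connected in series to a \emph{contact},
by which we mean any two-channel scatterer of the same symmetry class with an
invertible transmission matrix. The contacts may be random, provided they are
independent of the dot, so disordered wires and further dots are allowed. The
\emph{opacities} of a contact are the singular values of its reflection
matrix. The contact is \emph{uniform} if they are equal and \emph{ideal} if
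they vanish. The \emph{reference device} of opacity $\gamma$ is that of
\cite{VV}, with one ideal contact and one uniform contact. If $R_i=1-\tau_i$
are the reflection eigenvalues of the whole device, then \cite{BKMY,RN}
\begin{equation}\label{CN}
\cN=R_1+R_2-2R_1R_2,\qquad
\cC=\frac{2\sqrt{R_1R_2(1-R_1)(1-R_2)}}{\cN}.
\end{equation}

The contacts enter through two random numbers. Remove the dot and join the
contacts by a Haar-distributed reflectionless scatterer. Let $g_1\le g_2<1$ be
the reflection eigenvalues of the result, and let $\langle\cdot\rangle$ denote
the average over them. If one contact is ideal and the other is fixed, then
$g_1,g_2$ are simply its squared opacities and no average is needed. Put
\begin{equation}\label{params}
w=g_1g_2,\qquad q=(1-g_1)(1-g_2),\qquad \epsilon=g_2-g_1,\qquad
\ell=\frac12\ln\frac{1-g_1}{1-g_2}.
\end{equation}
For $k=0,\dots,\beta$, let $\cC_k$ be the concurrence \eqref{CN} under the
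density proportional to $|R_1-R_2|^\beta\prod_iR_i^k(1-R_i)^{\beta/2-1}$. Thus
$\cC_0$ belongs to the ideal dot. Let $\vartheta\in[0,\pi]$ be an independent
angle with density proportional to $\sin^{\beta-1}\vartheta$. For $0<c<1$
define
\begin{equation}\label{Qk}
Q_k(\ell)=\Prob\Big[\cC_k\ge c\Big(\cosh\ell+\sqrt{1-\cC_k^2}\,
\sinh\ell\cos\vartheta\Big)\Big].
\end{equation}
A prime on $Q_k$ denotes $d/d\ell$.

\begin{theorem}\label{thm:law}
For arbitrary contacts and $0<c<1$, $\Prob(\cC\ge c)=\langle Q\rangle$. For
$\beta=1$,
\begin{align}
Q&=(1-w)Q_0+wQ_1+\frac{\epsilon}{3}Q_0'\label{law1}\\
&=\frac{1-c^2}{(1+c\cosh\ell)^2}\left[1+
\frac{2c\,(w\cosh\ell-\epsilon\sinh\ell)}{3(1+c\cosh\ell)}
-\frac{wc^2\sinh^2\ell}{(1+c\cosh\ell)^2}\right],\label{law1b}
\end{align}
and for $\beta=2$,
\begin{equation}\label{law2}
Q=(1-w)^2Q_0+2w(1-w)Q_1+w^2Q_2+\frac{2wq-\epsilon^2}{3}(Q_1-Q_0)
+\frac{\epsilon}{3}\big[(1-w)Q_0'+wQ_1'\big].
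\end{equation}
\end{theorem}

For the reference device $\ell=\epsilon=0$ and $w=\gamma^4$. Write
$\Pi_\gamma(c)$ for its value of $\Prob(\cC\ge c)$, and put
$J_k=Q_{k+1}(0)-Q_k(0)$. Then
\begin{equation}\label{Pi}
\Pi_\gamma(c)=Q_0(0)+
\begin{cases}
\gamma^4J_0,&\beta=1,\\[2pt]
\big(\frac83\gamma^4-\frac43\gamma^6-\frac13\gamma^8\big)J_0+\gamma^8J_1,&\beta=2.
\end{cases}
\end{equation}
These are the polynomial laws of \cite{JVK} and \cite{VV}, now seen to be
mixtures of $\beta+1$ fixed distributions. We use \eqref{Pi} also at
$\gamma=1$, and write $\overline{\cN}_\gamma$ for the mean squared norm of the
reference device.

Our central result compares any device with the reference device of
\emph{equivalent opacity}
\begin{equation}\label{geq}
\gamma_{\rm e}=\langle g_1g_2\rangle^{1/4}.
\end{equation}
For example, two uniform barriers of opacities $\gamma_L,\gamma_R$ at $\beta=2$
have
\begin{equation}\label{example}
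\gamma_{\rm e}^4=(1-T)^2-\gamma_L^2\gamma_R^2T^2,\qquad
T=\frac{(1-\gamma_L^2)(1-\gamma_R^2)}{1-\gamma_L^2\gamma_R^2}.
\end{equation}

\begin{theorem}\label{thm:opt}
Let $\beta\in\{1,2\}$ and let the contacts be arbitrary.

(i) For every $0<c<1$, $\Pi_\gamma(c)$ is strictly increasing in $\gamma$, and
\begin{equation}\label{dom}
\Prob(\cC\ge c)\le\big\langle\Pi_{w^{1/4}}(c)\big\rangle
\le\Pi_{\gamma_{\rm e}}(c)<\Pi_1(c).
\end{equation}
For fixed contacts, $\Prob(\cC\ge c)=\Pi_{\gamma_{\rm e}}(c)$ holds only if one
contact is ideal and the other is uniform.

(ii) $\overline{\cN}\le\langle\overline{\cN}_{w^{1/4}}\rangle$. If $\beta=2$,
then moreover $\overline{\cN}\le\overline{\cN}_{\gamma_{\rm e}}$.
\end{theorem}

Integrating \eqref{dom} over $c$, and evaluating the known means for the
reference device \cite{JVK,VV} at $\gamma=1$, we obtain for all contacts
\begin{equation}\label{ceiling}
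\overline{\cC}<4\ln2-\frac73\simeq0.4393\quad(\beta=1),\qquad
\overline{\cC}<\frac{7875\pi^2}{1024}-24\pi\simeq0.5033\quad(\beta=2).
\end{equation}
The reference device approaches these values as $\gamma\to1$. The asymmetry
suggested by the simulations of \cite{AS} is thus optimal among all contacts.
By \eqref{dom}, this is true for every increasing function of $\cC$, including
the entanglement of formation.

For $\beta=2$, Theorem~\ref{thm:opt} also solves the optimization at a
prescribed mean squared norm. The function $\overline{\cN}_\gamma$ decreases
strictly from $2/3$ to $0$. Every device therefore has the same
$\overline{\cN}$ as exactly one reference device, and the opacity of that
device is at least $\gamma_{\rm e}$. Hence \emph{among all devices with a given
$\overline{\cN}$, the reference device maximizes $\Prob(\cC\ge c)$ for all $c$
simultaneously}. For $\beta=1$, every device is matched or surpassed in both
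respects by a reference device of random opacity $w^{1/4}$. The last
inequality of (ii) does not extend to all contacts at $\beta=1$, because there
$\overline{\cN}_\gamma=\frac35-\frac17\gamma^2+O(\gamma^4)$ is not concave in
$\gamma^4$.

We finally turn to the constrained average of \cite{VV},
\begin{equation}
V(\cN_0)=\overline{\cC\,\mathbf 1_{\{\cN\ge\cN_0\}}}.
\end{equation}
At high thresholds, uniform barriers turn out to be far from optimal.

\begin{theorem}\label{thm:thr}
Let $\beta=2$.

(i) If $4/5\le\cN_0<1$, a sufficiently weak barrier in one of the four channels
gives a strictly larger $V(\cN_0)$ than ideal contacts.

(ii) Let $\Psi(\xi)=\frac{\pi}{12}\,\xi^{1/2}(5+8\xi)(1+\xi)^{-5/2}$ and
$\xi^\star=(1+\sqrt{21})/8$. As $\eta=1-\cN_0\to0$,
\begin{equation}\label{asym}
\sup_{\rm contacts}V(\cN_0)=\Psi(\xi^\star)\,\eta^2+O(\eta^3),\qquad
\Psi(\xi^\star)\simeq0.616 .
\end{equation}
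This value is reached, up to $O(\eta^3)$, with three ideal channels and a
fourth of tunnel probability $\xi^\star\eta$. Reference devices have
$V(\cN_0)=O(\eta^3)$, uniformly in $\gamma\in[0,1)$.
\end{theorem}

The return to ideal contacts at high thresholds found in \cite{VV} is therefore
a feature of the uniform family. Outside that family one gains a factor that
diverges as $\cN_0\to1$. The reason is that $\cN\approx1$ requires one open and
one closed eigenchannel, and a barrier in a single channel supplies the closed
one.

To conclude, we have obtained the distribution of the concurrence of a
two-channel chaotic dot for arbitrary contacts, and the sharp upper bound on
it. For $\beta=2$ we have also found the best contacts at given mean squared
norm and, asymptotically, at a high detection threshold. The best contacts at
intermediate thresholds remain unknown, although Lemma~\ref{lem:red} below
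reduces that problem to the two opacities of one barrier. Leads with more than
two channels are also left open.

\bigskip
\begin{center}{\Large\bf Supplemental Material}\end{center}

Section~\ref{sec:measure} reduces two contacts to one and states the published
formulas that we use. Section~\ref{sec:conc} proves Theorems~\ref{thm:law} and
\ref{thm:opt}(i). Section~\ref{sec:norm} deals with the squared norm and proves
Theorems~\ref{thm:opt}(ii) and \ref{thm:thr}.

\section{Probability measure for arbitrary contacts}\label{sec:measure}

Transfer matrices multiply when scatterers are put in series. Each has a polar
decomposition \cite{RMP}
\[
M=U\,M(x)\,U',\qquad
M(x)=\begin{pmatrix}\cosh x&\sinh x\\ \sinh x&\cosh x\end{pmatrix},\qquad
x=\diag(x_1,x_2),\quad x_1\ge x_2\ge0,
\]
with transmission eigenvalues $1/\cosh^2x_i$. Here $U,U'$ belong to the compact
group $K$ of reflectionless scatterers $\diag(u_1,u_2)$, where $u_i\in U(2)$,
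and $u_2=\bar u_1$ if $\beta=1$. The transfer matrix $M_0$ of the dot is
\emph{isotropic}: its law is invariant under left and right multiplication by
$K$. The device has transfer matrix $M_RM_0M_L$, and $g_1,g_2$ are the
reflection eigenvalues of $M_RUM_L$, with $U$ Haar distributed on $K$.

The next lemma rests on the fact that isotropic distributions commute. This is
Gelfand's classical argument, and it was used for transfer matrices by
Beenakker and Melsen \cite{BM}.

\begin{lemma}\label{lem:red}
The law of $(R_1,R_2)$ is the average over $(g_1,g_2)$ of the law for a device
with one ideal contact and one contact of squared opacities $g_1,g_2$. For
fixed contacts, $g_1\ne g_2$ with positive probability unless one contact is
ideal and the other uniform.
\end{lemma}

\begin{proof}
Condition on the contacts. An isotropic law is determined by the law of $x$.
The matrix $M(x)^{-1}=M(-x)$ is conjugate to $M(x)$ by
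$\diag(i,i,-i,-i)\in K$, so isotropic laws are invariant under inversion. A
convolution of isotropic laws is isotropic, and inversion reverses the order of
its factors. Hence the order does not matter.

Multiply $M_L$ and $M_R$ on both sides by independent Haar elements of $K$.
This makes them isotropic and, since $M_0$ is isotropic, leaves the law of
$(R_1,R_2)$ unchanged. We may now move $M_0$ to the left. So $(R_1,R_2)$ has
the same law as for $M_0\,(M_RUM_L)$, which is the first claim.

Conjugation by $\diag(1,i,1,-i)\in K$ reverses the sign of $x_2$ alone. For a
suitable $U$, the radial parameters of $M_RUM_L$ are therefore $x_1^L+x_1^R$
and $|x_2^L-x_2^R|$. They coincide only if one contact is ideal and the other
uniform. In every other case $g_1\neq g_2$ on a neighborhood of this $U$.
\end{proof}

For two uniform barriers, the upper left block of $M_RUM_L$ has the singular
values of $\cosh x^L\cosh x^R\,(1+\gamma_L\gamma_Ru)$, where $u$ is Haar
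distributed on $U(2)$ if $\beta=2$. Thus $g_1,g_2$ are the values of
$1-(1-\gamma_L^2)(1-\gamma_R^2)/|1+\gamma_L\gamma_Re^{i\psi}|^2$ at the
eigenphases of $u$. The zeroth and first Fourier coefficients of this function
are $1-T$ and $\gamma_L\gamma_RT$. Averaging with the weight
$1-\cos(\psi_1-\psi_2)$ gives \eqref{example}.

By Lemma~\ref{lem:red}, it suffices to study one fixed contact with
$g=\diag(g_1,g_2)$ and to average at the end. Put
\[
p_i=1-g_i,\qquad p=\diag(p_1,p_2),\qquad
\theta=\beta/2,\qquad A=1+3\theta,\qquad B=1+\theta .
\]
Let $\Omega$ be the cone of positive $2\times2$ matrices, real symmetric for
$\beta=1$ and Hermitian for $\beta=2$. For a partition $\lambda=(j,k)$,
$j\ge k\ge0$, write $n=j+k$, $m=j-k$ and $(a)_\lambda=(a)_j(a-\theta)_k$. In
terms of the Gegenbauer polynomials $C_m^\theta$, set
\begin{equation}\label{phi}
\phi_\lambda(X)=(\det X)^{n/2}\,
\frac{C_m^\theta\big(\tr X/(2\sqrt{\det X})\big)}{C_m^\theta(1)},\qquad
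d_m=\frac{m+\theta}{\theta}\,C_m^\theta(1).
\end{equation}
Thus $\phi_\lambda$ is the Jack polynomial normalized by $\phi_\lambda(1)=1$.
The hypergeometric function of two matrix arguments is
\[
{}_2F_1(a,a';b;X,Y)=\sum_\lambda\frac{(a)_\lambda(a')_\lambda}{(b)_\lambda}\,
\frac{d_m}{(B)_\lambda}\,\phi_\lambda(X)\phi_\lambda(Y).
\]
Setting $Y=1$ gives the function of one argument, and omitting $(a')_\lambda$
gives ${}_1F_1$.

The scattering matrix of the device follows the Poisson kernel \cite{Brouwer}.
The resulting density of $(R_1,R_2)$ is $P_0(R)\Lambda(R)$, where
\begin{equation}\label{jpdf}
P_0(R)\propto|R_1-R_2|^\beta\prod_i(1-R_i)^{\theta-1},\qquad
\Lambda(R)=q^A\,{}_2F_1(A,A;B;g,R),
\end{equation}
and $P_0$ is the normalized ideal density. This is Eqs.~(4), (16) and (22) of
\cite{JVK} with two channels per lead. The case $\beta=2$ is due to \cite{VK}.

We use the following standard identities \cite{FK}. Here $a,b>\theta$,
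$\Gamma_\Omega(a)\propto\Gamma(a)\Gamma(a-\theta)$, and $O$ is Haar distributed
on $O(2)$ for $\beta=1$ and on $U(2)$ for $\beta=2$:
\begin{gather}
\int\phi_\lambda(XOYO^\dagger)\,dO=\phi_\lambda(X)\phi_\lambda(Y),\label{split}\\
\int_\Omega e^{-\tr Y}(\det Y)^{a-B}\phi_\lambda(YX)\,dY
=\Gamma_\Omega(a)(a)_\lambda\phi_\lambda(X),\label{gam}\\
\int_{0<R<1}(\det R)^{a-B}\det(1-R)^{b-B}\phi_\lambda(R)\,dR
=\frac{\Gamma_\Omega(a)\Gamma_\Omega(b)}{\Gamma_\Omega(a+b)}
\frac{(a)_\lambda}{(a+b)_\lambda}.\label{bet}
\end{gather}
The density $P_0$ is the eigenvalue density of the weight in \eqref{bet} with
$a=B$ and $b=\beta$. We also need the Kummer and Euler transformations
\cite{FK}, in the forms
\begin{gather}
{}_1F_1(A;B;Y)=e^{\tr Y}\,{}_1F_1(-\beta;B;-Y),\label{kummer}\\
{}_2F_1(A,A;A+1;g)=q^{1-A}\,{}_2F_1(1,1;A+1;g).\label{euler}
\end{gather}

\section{Distribution of the concurrence and hyperbolic geometry}\label{sec:conc}

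We first extend to \eqref{jpdf} the classical construction of the Jacobi
ensemble from two Wishart matrices \cite{Muirhead}.

\begin{lemma}\label{lem:ZW}
Let $Z,W\in\Omega$ be independent, with densities
\[
\frac{q^A}{\Gamma_\Omega(B)}\,e^{-\tr Z}\,{}_1F_1(A;B;gZ)
\qquad\text{and}\qquad
\frac{1}{\Gamma_\Omega(\beta)}\,e^{-\tr W}(\det W)^{\theta-1}.
\]
Then the eigenvalues of $ZW^{-1}$ are distributed as $z_i=R_i/(1-R_i)$ under
\eqref{jpdf}.
\end{lemma}

\begin{proof}
The law of $W$ is invariant under conjugation by $O$, so we may average the
density of $Z$ over such conjugations. By \eqref{split} this replaces
$\phi_\lambda(gZ)$ by $\phi_\lambda(g)\phi_\lambda(Z)$. Put $Y=Z+W$ and
$R=Y^{-1/2}ZY^{-1/2}$. Then $ZW^{-1}$ is similar to $R(1-R)^{-1}$, and
$dZ\,dW=(\det Y)^B\,dY\,dR$. The total power of $\det Y$ is
$B+\theta-1=A-B$. All terms of the series are nonnegative, and integrating them
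over $Y$ with \eqref{gam} leaves
\[
\frac{\Gamma_\Omega(A)}{\Gamma_\Omega(B)\Gamma_\Omega(\beta)}
\det(1-R)^{\theta-1}\Lambda(R)\,dR .
\]
This is \eqref{jpdf}. It also shows that the density of $Z$ has mass one.
\end{proof}

By \eqref{kummer}, the density of $Z$ equals
$q^Ae^{-\tr pZ}L(gZ)/\Gamma_\Omega(B)$, where $L(Y)={}_1F_1(-\beta;B;-Y)$. Only
partitions with $j\le\beta$ contribute to $L$. With $e_1=\tr Y$ and
$e_2=\det Y$,
\begin{equation}\label{L}
L=\begin{cases}
1+\frac23e_1+\frac23e_2,&\beta=1,\\[2pt]
1+e_1+\frac16e_1^2+\big(\frac43+\frac13e_1\big)e_2+\frac1{12}e_2^2,&\beta=2.
\end{cases}
\end{equation}

The determinant is a Lorentzian quadratic form on the span of $\Omega$. The set
$\HH=\{X\in\Omega:\det X=1\}$ is therefore the hyperboloid model of hyperbolic
space of dimension $\beta+1$, with distance $\cosh d(X,Y)=\frac12\tr XY^{-1}$.
We take the identity matrix as its origin $o$, and write
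$\hat Z=Z/\sqrt{\det Z}$. As in \cite{VV}, $\cC=2\sqrt{z_1z_2}/(z_1+z_2)$.
Lemma~\ref{lem:ZW} thus gives, in distribution,
\begin{equation}\label{dist}
1/\cC=\cosh d(\hat Z,\hat W).
\end{equation}
Define $\rho>0$ by $\cosh\rho=1/c$, and let $\chi(X)=\Prob[d(X,\hat W)\le\rho]$.
Then $Q=\Prob(\cC\ge c)$ is the mean of $\chi(\hat Z)$.

Consider first a matrix $Z_k$ with density proportional to
$e^{-\tr pZ}(\det Z)^k$. Write $Z=a\hat Z$, so that
$dZ\propto a^{\beta+1}da\,d\hat Z$, and integrate over $a$. This shows that
$\hat Z_k$ has density $\omega_k(d(X_p,\cdot))$ on $\HH$, where
\[
\omega_k(u)\propto(\cosh u)^{-(\beta+2+2k)},\qquad
X_p=\sqrt q\,p^{-1},\qquad d(o,X_p)=\ell .
\]
Likewise $\hat W$ has a density $\varpi(d(o,\cdot))$.

The mean of $\chi(\hat Z_k)$ is the composition of the three kernels
$\omega_k$, $\mathbf 1_{\{d\le\rho\}}$ and $\varpi$, evaluated at $(X_p,o)$.
Kernels that depend only on the distance commute, because their composition is
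invariant under isometries and hence symmetric. Let $f_k$ be the composition of
$\omega_k$ and $\varpi$. The mean of $\chi(\hat Z_k)$ is then
\begin{equation}\label{ball}
\int_{d(X,X_p)\le\rho}f_k\big(d(o,X)\big)\,dX .
\end{equation}
For $p=1$, the change of variables in Lemma~\ref{lem:ZW} turns $(Z_k,W)$ into
the density $P_0$ reweighted by $(R_1R_2)^k$. So a point $X$ with density $f_k$
has $\cosh d(o,X)$ distributed as $1/\cC_k$. By the hyperbolic law of cosines,
\eqref{ball} is exactly the function $Q_k(\ell)$ of \eqref{Qk}.

In the variables $z_i$, the reweighted density is proportional to
$|z_1-z_2|^\beta\prod_iz_i^k(1+z_i)^{-A-k}$. Put $z_{1,2}=ze^{\pm u}$ and divide
by the volume factor $\sinh^\beta u$. This gives
\begin{equation}\label{fk}
f_k(u)=c_\beta N_k\int_0^\infty
\frac{z^{\beta+2k+1}\,dz}{(1+2z\cosh u+z^2)^{A+k}},
\end{equation}
where $N_k$ normalizes the density that defines $\cC_k$, and $c_\beta$ does not
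depend on $k$. In particular $f_k'(u)<0$ for $u>0$.

On functions of $y=\cosh u$, the Laplacian of $\HH$ is
\[
\Delta=\partial_u^2+\beta\coth u\,\partial_u
=(y^2-1)\partial_y^2+(\beta+1)y\,\partial_y .
\]
Hence $[a(a-\beta)-\Delta]\,y^{-a}=a(a+1)y^{-a-2}$. Take $a=\beta+2+2k$ and put
$\kappa_k=(\beta+2+2k)(2+2k)$. Since $a>\beta$, the flux of $\omega_k$ at
infinity vanishes, so $\Delta\omega_k$ has integral zero. Therefore
$\omega_{k+1}=\omega_k-\Delta\omega_k/\kappa_k$. The derivatives of $\omega_k$
are bounded by multiples of $\omega_k$, so we may differentiate under the
integrals to obtain
\begin{equation}\label{ladder}
\Delta f_k=\kappa_k(f_k-f_{k+1}),\qquad
Q_k''+\beta\coth\ell\;Q_k'=\kappa_k(Q_k-Q_{k+1}).
\end{equation}
Here $\kappa_0=6$ for $\beta=1$, while $\kappa_0=8$ and $\kappa_1=24$ for
$\beta=2$.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By \eqref{gam} and \eqref{ball},
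\[
I_k:=\frac1{\Gamma_\Omega(B)}\int_\Omega e^{-\tr pZ}(\det Z)^k\chi(\hat Z)\,dZ
=(B)_k\,k!\;q^{-B-k}Q_k(\ell),
\]
where $q=p_1p_2$ and $\ell=\frac12\ln(p_1/p_2)$. A factor $\tr gZ$ in the
integrand is produced by $\cD=-\sum_ig_i\,\partial/\partial p_i$, with $g$ held
fixed. Put
\[
b_i=g_i/p_i,\qquad \sigma=b_1+b_2,\qquad \delta=b_2-b_1,\qquad \mu=b_1b_2 .
\]
For any smooth $H(\ell)$, with $\partial=d/d\ell$ acting on $H$ only,
\begin{align*}
q^a\,\cD\,(q^{-a}H)&=\big(a\sigma+\tfrac12\delta\partial\big)H,\\
q^a\,\cD^2(q^{-a}H)&=\Big[\big(a\sigma+\tfrac12\delta\partial\big)^2
+a(\sigma^2-2\mu)+\tfrac12\sigma\delta\partial\Big]H .
\end{align*}
At $p_i=1-g_i$ we have
\begin{equation}\label{dict}
q(1+\sigma)=1-w,\qquad q\mu=w,\qquad q\delta=\epsilon,\qquad
\delta\coth\ell=2+\sigma .
\end{equation}
We may assume $\ell>0$, since the case $\ell=0$ follows by continuity.

For $\beta=1$, \eqref{L} gives
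\[
Q=q^{5/2}\big[(1+\tfrac23\cD)I_0+\tfrac23wI_1\big]
=q\big[(1+\sigma)Q_0+\tfrac13\delta Q_0'\big]+wQ_1,
\]
which is \eqref{law1}. For $\beta=2$ it gives
$Q=q^4[(1+\cD+\frac16\cD^2)I_0+w(\frac43+\frac13\cD)I_1+\frac1{12}w^2I_2]$, that
is,
\[
\frac{Q}{q^2}=\Big[(1+\sigma)^2-\frac{2\mu}3\Big]Q_0
+\frac{\delta(6+5\sigma)}{12}Q_0'+\frac{\delta^2}{24}Q_0''
+\mu\Big(\frac83+2\sigma\Big)Q_1+\frac{\mu\delta}3Q_1'+\mu^2Q_2 .
\]
By \eqref{ladder} and \eqref{dict},
$\frac1{24}\delta^2Q_0''=\frac13\delta^2(Q_0-Q_1)-\frac1{12}\delta(2+\sigma)Q_0'$.
The coefficient of $Q_0'$ becomes $\delta(1+\sigma)/3$, and \eqref{dict} yields
\eqref{law2}.

It remains to derive \eqref{law1b}. For $\beta=1$ the density of $\cC_0$ is
$2/(1+\cC)^2$ \cite{GF}, so $y=1/\cC_0$ has density $2/(1+y)^2$. In two
dimensions the area element is proportional to $dy\,d\vartheta$. Put
$h=\cosh\ell$. In polar coordinates about $X_p$, the density of $y$ becomes
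\[
\frac1\pi\int_0^\pi
\frac{2\,d\vartheta}{\big(1+yh+\sqrt{(y^2-1)(h^2-1)}\cos\vartheta\big)^2}
=\frac{2(1+yh)}{(y+h)^3}.
\]
Its integral over $1\le y\le1/c$ is $Q_0=(1-c^2)/(1+ch)^2$. Inserting this and
$Q_1=Q_0-\frac16\partial_h[(h^2-1)\partial_hQ_0]$ in \eqref{law1} gives
\eqref{law1b}. Lemma~\ref{lem:red} completes the proof.
\end{proof}

\subsection{Comparison with a uniform barrier}

We need three inequalities. The first is a hyperbolic analogue of Anderson's
inequality \cite{Anderson}, and follows from the usual reflection argument.

\begin{lemma}\label{lem:ineq}
(a) Each $Q_k$ is strictly decreasing on $[0,\infty)$, and $J_k>0$.

(b) For $\beta=2$ and $\ell>0$, $Q_0-Q_1\le-Q_0'/\sqrt8$.

(c) For $\beta=2$, $J_1\le\frac34J_0$.
\end{lemma}

\begin{proof}
(a) Take two points on a ray from $o$, at distances $\ell<\ell'$, and the balls
$\mathcal B,\mathcal B'$ of radius $\rho$ around them. Reflection in the
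hyperplane bisecting the two points maps $\mathcal B\setminus\mathcal B'$ onto
$\mathcal B'\setminus\mathcal B$. The first set lies strictly on the same side
as $o$, so each of its points is moved strictly farther from $o$. Since $f_k$
is strictly decreasing, \eqref{ball} gives $Q_k(\ell)>Q_k(\ell')$. By
\eqref{ladder} and the divergence theorem,
\begin{equation}\label{Jk}
J_k=-|S_\rho|\,f_k'(\rho)/\kappa_k>0,
\end{equation}
where $|S_\rho|$ is the area of the sphere of radius $\rho$.

(b) By (a) and \eqref{ladder}, $Q_0''\ge8(Q_0-Q_1)$ and $Q_1'\le0$. The function
$v=Q_0-Q_1+Q_0'/\sqrt8$ therefore satisfies
\[
v'\ge Q_0'+\sqrt8\,(Q_0-Q_1)=\sqrt8\,v .
\]
If $v$ were positive somewhere, it would grow without bound. But $v\le1$, so
$v\le0$.

(c) For $\beta=2$ we have $N_0=6$ and $N_1=36$. Differentiate \eqref{fk},
substitute $z=e^t$, and put $y=\cosh\rho\ge1$. Then \eqref{Jk} gives
\[
\frac{J_1}{J_0}=\frac{f_1'(\rho)}{3f_0'(\rho)}
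=\frac54\,\mathsf E\,\frac{\cosh t}{\cosh t+y},
\]
where $\mathsf E$ is the average over $t\in\mathbb R$ with weight
$(\cosh t+y)^{-5}$. The derivative of $\tanh(t/2)(\cosh t+y)^{-5}$ has integral
zero, so
\[
\mathsf E\,\frac{\cosh t-1}{\cosh t+y}
=\frac15\,\mathsf E\,\frac1{\cosh t+1}\le\frac1{10}.
\]
Also $1/(\cosh t+y)\le\frac12$. Hence
$J_1/J_0\le\frac54(\frac1{10}+\frac12)=\frac34$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(i)]
We first show that for fixed $g_1,g_2$,
\begin{equation}\label{pointwise}
Q\le\Pi_{w^{1/4}}(c),\qquad\text{with strict inequality if }g_1\ne g_2 .
\end{equation}
For $g_1=g_2$ there is nothing to prove, so let $\ell>0$. For $\beta=1$,
\eqref{pointwise} follows at once from \eqref{law1} and
Lemma~\ref{lem:ineq}(a).

For $\beta=2$, note that $1-w-\epsilon=(1+g_1)(1-g_2)>0$. By
Lemma~\ref{lem:ineq}(a) and (b), the terms of \eqref{law2} that contain
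$\epsilon$ add up to at most
\[
\frac\epsilon3\Big[\Big(1-w-\frac{\epsilon}{\sqrt8}\Big)Q_0'+wQ_1'\Big]\le0 .
\]
Therefore
\[
Q\le\big[(1-w)^2-\tfrac23wq\big]Q_0(\ell)
+\big[2w(1-w)+\tfrac23wq\big]Q_1(\ell)+w^2Q_2(\ell).
\]
Since $q\le(1-\sqrt w)^2\le(1-w)^2$, the three coefficients are nonnegative,
and they sum to one. Replacing $Q_k(\ell)$ by $Q_k(0)$ thus strictly increases
the right side. Because $J_0>0$, then replacing $q$ by $(1-\sqrt w)^2$ cannot
decrease it. The result is $\Pi_{w^{1/4}}(c)$, which proves \eqref{pointwise}.

Next, $\Pi_{w^{1/4}}(c)$ is strictly increasing and concave in $w\in[0,1]$. For
$\beta=1$ it is affine with slope $J_0>0$. For $\beta=2$ and $0<w<1$, its first
two derivatives are, by \eqref{Pi} and Lemma~\ref{lem:ineq}(c),
\[
\big(\tfrac83-2\sqrt w-\tfrac23w\big)J_0+2wJ_1>0,\qquad
-\big(w^{-1/2}+\tfrac23\big)J_0+2J_1\le\big(-\tfrac53+\tfrac32\big)J_0<0 .
\]
Averaging \eqref{pointwise} and applying Jensen's inequality gives \eqref{dom},
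because $\gamma_{\rm e}<1$. The statement on equality follows from the
strictness in \eqref{pointwise} and Lemma~\ref{lem:red}.
\end{proof}

\section{Squared norm and detection threshold}\label{sec:norm}

We now expand the mean squared norm in the polynomials $\phi_\lambda(g)$. The
point is that no coefficient after the constant term is positive.

\begin{lemma}\label{lem:norm}
For one fixed contact and one ideal contact,
\begin{equation}\label{Nseries}
\overline{\cN}=\overline{\cN}_{\gamma=0}
-\sum_{\lambda\ne0}a_\lambda\phi_\lambda(g),\qquad a_\lambda\ge0 .
\end{equation}
For $\beta=1$ the constant term is $3/5$, and $a_{(1,0)}=1/7$. For $\beta=2$
the constant term is $2/3$, and the only nonzero coefficients are
$a_{(j,1)}=48\,j!/(j+4)!$ with $j\ge1$.
\end{lemma}

\begin{proof}
We have $\cN=1-\det R-\det(1-R)$. Three applications of \eqref{bet} give
\[
\int P_0\,\phi_\lambda\,\cN
=\frac{(B)_\lambda}{(A)_\lambda}
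\left[1-\frac{(B+j)(1+k)+2\theta^2}{(A+j)(A-\theta+k)}\right]
=\alpha\,(2B+n)\frac{(B)_\lambda}{(A+1)_\lambda},\qquad
\alpha=\frac{2\theta}{A(A-\theta)} .
\]
Let $\Theta=\sum_ig_i\,\partial/\partial g_i$, which multiplies
$\phi_\lambda(g)$ by $n$. By \eqref{jpdf},
$\overline{\cN}=\alpha q^A(2B+\Theta)\,{}_2F_1(A,A;A+1;g)$. Using \eqref{euler}
and $q=1-g_1-g_2+w$, we obtain
\begin{equation}\label{Nop}
\overline{\cN}=\alpha\Big[(2+2\theta+\Theta)-(g_1+g_2)(2-\theta+\Theta)
+w(2-4\theta+\Theta)\Big]\sum_\lambda t_\lambda\psi_\lambda,
\end{equation}
where $\psi_\lambda=d_m\phi_\lambda(g)$ and
$t_\lambda=(1)_\lambda^2/[(A+1)_\lambda(B)_\lambda]$. All series converge
absolutely, since $g_2<1$. The constant term is $2B\alpha$, which is $3/5$ for
$\beta=1$ and $2/3$ for $\beta=2$.

Multiplication by $w$ maps $\psi_{(j-1,k-1)}$ to $\psi_{(j,k)}$. The recurrence
$2(m+\theta)yC_m^\theta=(m+1)C_{m+1}^\theta+(m+2\theta-1)C_{m-1}^\theta$ shows
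that $\psi_{(j,k)}$ occurs in $(g_1+g_2)\psi_{(j-1,k)}$ with coefficient
$m/(m+\theta)$, and in $(g_1+g_2)\psi_{(j,k-1)}$ with coefficient
$(m+2\theta)/(m+\theta)$. So each coefficient in \eqref{Nop} is a rational
function of $\theta$, regular on $(0,1]$. We compute it for $0<\theta<1$ and
reach $\theta=1$ by continuity.

Fix $j\ge1$ and put
\[
\tilde k=k-\theta,\qquad s=j+\tilde k,\qquad P=j\tilde k,\qquad
r(x)=\frac{(x+A)(x+\theta)}{x^2}=1+\frac ux+\frac v{x^2},
\]
so that $u=1+4\theta$ and $v=\theta A$. Lowering $j$ by one multiplies
$t_\lambda$ by $r(j)$. Lowering $k$ by one multiplies it by $r(\tilde k)$, which
correctly vanishes for $k=0$. The coefficient of $\psi_\lambda$ in \eqref{Nop}
is thus $\alpha t_\lambda$ times
\[
E=s+2+3\theta-(s+1)\frac{m\,r(j)+(m+2\theta)\,r(\tilde k)}{m+\theta}
+(s-3\theta)\,r(j)r(\tilde k).
\]
Since $j-\tilde k=m+\theta$,
\begin{align*}
\frac{m\,r(j)+(m+2\theta)\,r(\tilde k)}{m+\theta}
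&=2+\frac{u(s+\theta)-2v}{P}+\frac{vs(s+\theta)}{P^2},\\
r(j)r(\tilde k)&=1+\frac{u(s+u)-2v}{P}+\frac{v(s+A)(s+\theta)}{P^2}.
\end{align*}
Collecting powers of $P$ gives $E=-2v(1+5\theta)/P-3v^2n/P^2$. Hence
\[
a_\lambda=\frac{\alpha v\,d_m\,t_\lambda}{j^2(k-\theta)^2}
\Big[(2+10\theta)jk+\theta(1-\theta)j+3\theta Ak\Big]\ge0 .
\]
For $\theta=\frac12$ this gives $a_{(1,0)}=1/7$. As $\theta\to1$, the bracket
vanishes for $k=0$, while $t_\lambda$ has a double zero for $k\ge1$. Only $k=1$
survives, with the stated value.
\end{proof}

For $\beta=2$ the coefficients $a_{(j,1)}$ sum to $2/3$, so
$\overline{\cN}_\gamma$ decreases strictly from $2/3$ to $0$, in agreement with
the closed formula in \cite{VV}.

\begin{proof}[Proof of Theorem~\ref{thm:opt}(ii)]
Gegenbauer polynomials are positive and nondecreasing on $[1,\infty)$, because
their zeros lie in $(-1,1)$. By \eqref{phi}, $\phi_\lambda(g)\ge w^{n/2}$, with
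equality when $g_1=g_2$. Lemma~\ref{lem:norm} then gives
\[
\overline{\cN}\le\overline{\cN}_{\gamma=0}-\sum_{\lambda\neq0}a_\lambda w^{n/2}
=\overline{\cN}_{w^{1/4}} .
\]
Averaging over $(g_1,g_2)$ proves the first claim. For $\beta=2$ only terms with
$n\ge2$ occur, so the right side is concave in $w$. Jensen's inequality proves
the second claim.
\end{proof}

\subsection{Instability of ideal contacts and the high-threshold limit}

Let $\beta=2$, so that $P_0=6(R_1-R_2)^2$. Write
$h_m(R)=\sum_{i=0}^mR_1^iR_2^{m-i}$ and $\nu_k=\binom{k+2}{2}^2$. Then
\eqref{jpdf} reads
\begin{equation}\label{Lam}
\Lambda(R)=\frac{q^4}{9}\sum_{m,k\ge0}\nu_{m+k+1}\,\nu_k\,(wR_1R_2)^k\,
h_m(g)\,h_m(R).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:thr}(i)]
For $g_1=0$, uniformly in $R$,
\[
\Lambda=1+4(h_1-1)g_2+\big(6-16h_1+\tfrac{100}9h_2\big)g_2^2+O(g_2^3).
\]
Following \cite{VV}, we use the invariance of $P_0$, $\cC$ and $\cN$ under
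$R_i\to1-R_i$ to replace $\Lambda$ by its symmetrization. This replaces $h_1$ by
$1$, and $h_2$ by $(R_1-R_2)^2+\frac32(1-\cN)$. The linear term disappears.
Since $(R_1-R_2)^2=2\cN-1+(R_1+R_2-1)^2$, the coefficient of $g_2^2$ becomes
\[
\tfrac{10}9\big[5\cN-4+10(R_1+R_2-1)^2\big].
\]
For $4/5\le\cN_0<1$, this is positive almost everywhere on $\{\cN\ge\cN_0\}$, a
set of positive measure. So $V(\cN_0)$ exceeds its ideal value for small
$g_2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}(ii)]
By Lemma~\ref{lem:red}, it is enough to take the supremum over fixed
$g_1\le g_2$. Order the eigenvalues as $R_1\le R_2$, which doubles the density,
and put $s=R_1$ and $t=1-R_2$. Then $s+t\le1$ and
$1-\cN=s+t-2st\ge(s+t)/2$. The region $\cN\ge1-\eta$ therefore contains the
triangle $s+t\le\eta$ and is contained in the triangle $s+t\le\eta+2\eta^2$. On
the larger triangle,
\begin{equation}\label{weight}
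2P_0\,\cC=24\sqrt{st}\,[1+O(\eta)].
\end{equation}

We estimate $\Lambda$ there, uniformly in $g$. Since
$\nu_{m+k+1}\le\nu_{m+1}\nu_k$, the terms of \eqref{Lam} with $k\ge1$ are a
relative correction $O(\eta)$. Also $R_2^m\le h_m(R)\le R_2^m/(1-R_1/R_2)$.
Hence
\begin{equation}\label{dd}
\Lambda=[1+O(\eta)]\,\frac{q^4}9\,
\frac{G(g_2R_2)-G(g_1R_2)}{g_2R_2-g_1R_2},\qquad
G(x)=\sum_{k\ge0}\nu_kx^k=\frac{1+4x+x^2}{(1-x)^5},
\end{equation}
where the quotient is a derivative if $g_1=g_2$. With $\zeta=1-x\in(0,1]$ we
have $G'(x)=30\zeta^{-6}-24\zeta^{-5}+3\zeta^{-4}\le30\zeta^{-6}$. The quotient
in \eqref{dd} is therefore at most
\[
6\sum_{a=1}^5\zeta_2^{-a}\zeta_1^{a-6},\qquad \zeta_i=1-g_iR_2\ge p_i .
\]
For $a\le4$ we have $q^4\zeta_2^{-a}\zeta_1^{a-6}\le p_2^{4-a}p_1^{a-2}\le1$,
because $p_2\le p_1\le1$. For $a=5$ we use $\zeta_2\ge(1-t)(p_2+t)$. Thus
\begin{equation}\label{up}
\Lambda\le[1+O(\eta)]\left[\frac23\,\frac{p_1^3p_2^4}{(p_2+t)^5}+\frac83\right].
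\end{equation}
If $p_1=p_2$, the right side is bounded by a constant, and \eqref{weight} gives
$V=O(\eta^3)$ uniformly in $\gamma$.

For general $g$, the constant $8/3$ contributes $O(\eta^3)$. In the other term
we bound $p_1$ by $1$. Its integral against $24\sqrt{st}$ over the triangle
$s+t\le\eta'$, with $\xi=p_2/\eta'$, is
\begin{equation}\label{tri}
16\iint\frac{\sqrt{st}\;p_2^4}{(p_2+t)^5}\,ds\,dt
=\frac{32}3\,\eta'^2\xi^4\int_0^1\frac{t^{1/2}(1-t)^{3/2}}{(\xi+t)^5}\,dt
=\eta'^2\,\Psi(\xi).
\end{equation}
The last step follows by differentiating in $\xi$ the beta integral
\[
\int_0^1\frac{t^{1/2}(1-t)^{3/2}}{(\xi+t)^4}\,dt
=\frac{\pi}{16}\,\xi^{-5/2}(1+\xi)^{-3/2}.
\]
The derivative $\Psi'(\xi)$ has the sign of $5+4\xi-16\xi^2$, so $\Psi$ is
maximal at $\xi^\star$. Taking $\eta'=\eta+2\eta^2$ gives the upper bound in
\eqref{asym}.

Finally, take $g_1=0$ and $p_2=\xi^\star\eta$. Then \eqref{dd} gives
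$\Lambda=\frac23p_2^4(p_2+t)^{-5}[1+O(\eta)]$. Equation \eqref{tri} with
$\eta'=\eta$ gives the matching lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKMY} C. W. J. Beenakker, M. Kindermann, C. M. Marcus, and A. Yacoby,
in \textit{Fundamental Problems of Mesoscopic Physics}, edited by I. V. Lerner,
B. L. Altshuler, and Y. Gefen (Kluwer, Dordrecht, 2004); arXiv:cond-mat/0310199.

\bibitem{Wootters} W. K. Wootters, Phys. Rev. Lett. \textbf{80}, 2245 (1998).

\bibitem{GF} V. A. Gopar and D. Frustaglia, Phys. Rev. B \textbf{77}, 153403
(2008).

\bibitem{RN} S. Rodr\'iguez-P\'erez and M. Novaes, Phys. Rev. B \textbf{85},
205414 (2012).

\bibitem{AS} F. A. G. Almeida and A. M. C. Souza, Phys. Rev. B \textbf{82},
115422 (2010).

\bibitem{VV} D. Villamaina and P. Vivo, Phys. Rev. B \textbf{88}, 041301(R)
(2013); arXiv:1207.4623.

\bibitem{VK} P. Vidal and E. Kanzieper, Phys. Rev. Lett. \textbf{108}, 206806
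(2012).

\bibitem{JVK} A. Jarosz, P. Vidal, and E. Kanzieper, Phys. Rev. B \textbf{91},
180203(R) (2015); arXiv:1412.7970.

\bibitem{RMNV} S. Rodr\'iguez-P\'erez, R. Marino, M. Novaes, and P. Vivo,
Phys. Rev. E \textbf{88}, 052912 (2013).

\bibitem{FS} Y. V. Fyodorov and D. V. Savin, \textit{Random matrix theory for
chaotic wave scattering and transport}, arXiv:2606.10957.

\bibitem{RMP} C. W. J. Beenakker, Rev. Mod. Phys. \textbf{69}, 731 (1997).

\bibitem{BM} C. W. J. Beenakker and J. A. Melsen, Phys. Rev. B \textbf{50}, 2450
(1994), Appendix; arXiv:cond-mat/9403034.

\bibitem{Brouwer} P. W. Brouwer, Phys. Rev. B \textbf{51}, 16878 (1995).

\bibitem{FK} J. Faraut and A. Kor\'anyi, \textit{Analysis on Symmetric Cones}
(Oxford University Press, Oxford, 1994), Chaps.~VII, XI and XV.

\bibitem{Muirhead} R. J. Muirhead, \textit{Aspects of Multivariate Statistical
Theory} (Wiley, New York, 1982).

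\bibitem{Anderson} T. W. Anderson, Proc. Amer. Math. Soc. \textbf{6}, 170 (1955).

\end{thebibliography}
\end{document}
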